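# Unavoidable copies of minimal points in faithful equality reformulations of inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Squared slack variables turn $p$ inequality constraints into equations to which Miranda's theorem applies, but they create up to $2^p$ copies of a minimal point. We ask whether another reformulation can do better. We consider compact feasible sets satisfying LICQ, and reformulations that are independent of the objective function, have a closed smooth manifold as feasible set, and preserve nondegeneracy of minimal points. If at most $q$ inequalities are active at any point, we determine the worst-case optimal number of copies exactly in terms of binary codes. If feasibility is to be verifiable by Miranda's strict sign conditions on arbitrarily small parallelepipeds, this number is at least $2^{p/2}$ for $q\ge 2$. If any nonzero Brouwer degree is accepted as a certificate, it has order $p^{\lfloor q/2\rfloor}$ for fixed $q$. For simple polytopes and Miranda's conditions, eight copies suffice up to dimension three, while the worst case has order $2^{p/2}$ in dimensions four to seven.

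**Keywords** Slack variables · Feasibility verification · Theorem of Miranda · Divisible codes · Stably parallelizable manifolds

**Mathematics Subject Classification** 90C26 · 57R25 · 94B05

## 1 Introduction

In this article we study reformulations that remove the inequality constraints from problems of the form

$$P:\quad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\qquad h_j(x)=0,\ j\in J,\qquad x\in B.$$

Here $I=\{1,\dots,p\}$, $J=\{1,\dots,m\}$ with $0\le m<n$, the set $B$ is a box, and all functions are smooth, that is, of class $C^\infty$. We denote the feasible set by $M$ and the set of inequalities active at $x$ by $I_0(x)$. The following assumption is in force throughout.

**Assumption 1.1** The set $M$ is nonempty and lies in the interior of $B$. The Linear Independence Constraint Qualification (LICQ) holds at every point of $M$.

Füllner, Kirst and Stein [13] obtain convergent upper bounds for spatial branch-and-bound methods from Miranda's theorem. Their procedure needs a problem with equality constraints and inactive box constraints, so they replace each inequality by $g_i(x)+y_i^2=0$. They point out that a minimal point then acquires up to $2^p$ copies, which slows down the search. It is natural to ask whether this is a defect of squared slack variables, or whether *every* reformulation suitable for Miranda's theorem has it.

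We answer this question for reformulations that do not depend on $f$, whose feasible set is a closed smooth manifold, and under which nondegenerate minimal points stay nondegenerate. We call them *faithful equalizations*. Suppose that at most $q$ inequalities are active at any feasible point, and put

$$\varphi(q):=\big|\{1\le j\le q\mid j\equiv 0,1,2,4 \bmod 8\}\big|.$$

Let $k(p,q)$ be the largest dimension of a binary linear code of length $p$ whose weights are all divisible by $2^{\varphi(q)}$. Our main results, Theorems 4.9 and 4.10, are the following.

- There is always a faithful equalization that satisfies LICQ everywhere and creates at most $2^{p-k(p,q)}$ copies.
- In the worst case this number cannot be reduced, even if Miranda's strict sign conditions need only be attainable arbitrarily close to a single feasible point. It is at least $2^{p/2}$ for $q\ge2$, and it equals $2^p$ for $p<2^{\varphi(q)}$.
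- If any nonzero Brouwer degree is accepted as a certificate, the worst-case number drops to order $p^{\lfloor q/2\rfloor}$ for fixed $q$. Within this class, the exponential growth is therefore caused by the certificate.
- For simple polytopes and LICQ, eight copies suffice if $n\le3$. For each fixed $n\ge4$ the worst case is exponential in $p$, and we identify the exponent in terms of $k(\cdot,\lfloor n/2\rfloor)$.

The closest earlier work is by Jongen and Stein [15]. They show that squared slack variables increase the number of critical points and the topological complexity exponentially. They also give a different lifting, which at most doubles these quantities but only approximates $M$. Second-order properties of squared slack variables are studied in [6, 9], and those of general smooth parametrizations in [17]. In [12] inequalities are handled by approximate active index sets. We are not aware of an earlier lower bound for a whole class of exact reformulations.

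Our constructions use ideas from toric topology. For polytopes, the quotients of the slack manifold by groups of sign changes and the splitting of their tangent bundles go back to Davis and Januszkiewicz [8]. Their orientability is treated in [19]. Doubly even codes occur in related settings in [7, 10, 16]. The link to optimization is a rigidity result: every faithful equalization is locally the squared slack reformulation.

We define the admissible reformulations in Sect. 2 and collect tools from topology and coding theory in Sect. 3. The main results are proved in Sect. 4 and illustrated in Sect. 5. Section 6 contains final remarks.

We write $d:=n-m$. A vector bundle is *stably trivial* if its sum with some trivial bundle is trivial. A manifold is *stably parallelizable* if its tangent bundle is stably trivial. By $KO(Y)$ we denote the ring of real virtual bundles over $Y$, and by $S(\nu)$ the unit sphere bundle of $\nu$.

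## 2 Difficulties in equalizing inequalities

In this section we recall the properties of squared slack variables and state what we require of an alternative.

### 2.1 Squared slack variables

Let $\bar x\in M$. By LICQ the $d$-dimensional manifold $\{h=0\}$ has local coordinates $(u,v)$ centered at $\bar x$, where $u_i=-g_i$ for $i\in I_0(\bar x)$ and the $v_j$ are affine functions of $x$. In these coordinates $M=\{u\ge0\}$. We call $\bar x$ a *second-order point* of $f$ if

$$\nabla_u f(\bar x)\ge0,\qquad \nabla_v f(\bar x)=0,\qquad \nabla^2_{vv}f(\bar x)\succeq0 .$$

It is a *nondegenerate minimal point* if, moreover, $\nabla_uf(\bar x)>0$ and $\nabla^2_{vv}f(\bar x)\succ0$. These are the usual conditions of strict complementarity and second-order sufficiency. On a manifold without boundary the same definitions apply without $u$.

The slack manifold is

$$Z:=\{(x,y)\in B\times\mathbb R^p\mid h(x)=0,\ g_i(x)+y_i^2=0,\ i\in I\}.$$

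It is compact, and its equations satisfy LICQ. The group $G:=\{\pm1\}^p$ acts on $Z$ by changing the signs of $y$, and $Z/G=M$.

Near a point over $\bar x$, the functions $y_i$, $i\in I_0(\bar x)$, and $v$ are coordinates on $Z$, with $u_i=y_i^2$. At this point the objective function has gradient $(0,\nabla_vf)$ and Hessian

$$\begin{pmatrix}2\operatorname{diag}(\nabla_uf)&0\\0&\nabla^2_{vv}f\end{pmatrix}.\tag{1}$$

### 2.2 Equalizations and feasibility verification

**Definition 2.1** (*Equalization*) An *equalization* of $M$ consists of a box $B'\subseteq\mathbb R^{n+s}$ and a smooth map $H:\mathbb R^{n+s}\to\mathbb R^r$ with the following properties.

- The set $N:=\{z\in B'\mid H(z)=0\}$ lies in the interior of $B'$ and is a smooth submanifold without boundary, of constant dimension.
- The projection $\pi:N\to\mathbb R^n$ to the first $n$ variables has image $M$ and finite fibers.

The points of $\pi^{-1}(x)$ are the *copies* of $x$. The *multiplicity* is $\sup_{x\in M}|\pi^{-1}(x)|$.

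For every $f$, the globally minimal points of $f\circ\pi$ on $N$ are exactly the copies of those of $P$.

**Definition 2.2** (*Faithful Equalization*) An equalization is *faithful* if it has at least one of the following properties.

(F1) For every smooth $f$, all copies of a nondegenerate globally minimal point of $f$ on $M$ are nondegenerate minimal points of $f\circ\pi$.

(F2) For every smooth $f$, each second-order point of $f\circ\pi$ projects to a second-order point of $f$ on $M$.

Property (F1) matters in branch-and-bound methods because the standard estimates of the cluster effect rest on nondegeneracy [11]. Property (F2) is the guarantee for local solvers studied in [9]. By (1), squared slack variables have both. Lemma 4.1 will show that the two properties are equivalent.

**Definition 2.3** (*Verifiability*) An equalization is *degree-verifiable* at $z\in N$ if for every neighborhood $U\subseteq\mathbb R^{n+s}$ of $z$ there is an affine map $A:[-1,1]^r\to U$ such that $H\circ A$ has no zero on the boundary of the cube and has nonzero Brouwer degree.

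It is *oddly verifiable* at $z$ if this degree can always be chosen odd. It is *Miranda-verifiable* at $z$ if $A$ can always be chosen such that

$$H_j(A(t))<0\ \text{ for } t_j=-1,\qquad H_j(A(t))>0\ \text{ for } t_j=1,\qquad j=1,\dots,r.\tag{2}$$

The conditions (2) are the strict sign conditions established in [13], with the free coordinates of the transformed box held fixed. At each point we have

$$\text{LICQ}\ \Rightarrow\ \text{Miranda-verifiable}\ \Rightarrow\ \text{oddly verifiable}\ \Rightarrow\ \text{degree-verifiable}.$$

For the first implication take $A(t)=z+\tau Wt$, where $W$ is a right inverse of $DH(z)$ and $\tau>0$ is small. For the second, (2) makes the linear homotopy from $H\circ A$ to the identity free of boundary zeros, so the degree is one.

## 3 Adams' theorem and divisible codes

Our lower bounds rest on the following result. We denote the tautological line bundle over $\mathbb{RP}^q$ by $\gamma$.

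**Theorem 3.1** (Adams, from [1–3]) *Let $q\ge1$.*

(a) *The reduced group $\widetilde{KO}(\mathbb{RP}^q)$ is cyclic of order $2^{\varphi(q)}$ with generator $\gamma-1$.*

(b) *Let $\nu$ be a vector bundle of rank $r$ over $\mathbb{RP}^q$. If some map $S(\nu)\to S^{r-1}$ has odd degree on each fiber, then $\nu$ is stably trivial.*

Part (a) is [1, Theorem 7.4]. In part (b), an odd multiple of $\nu$ is stably fiber homotopy trivial by [2, Theorem 1.1]. This multiple is stably trivial by [3, Example 6.3], and then so is $\nu$ by part (a).

We regard a binary linear *code* of length $p$ as a subgroup $C\subseteq G$. Its dimension is $\log_2|C|$. The *support* of $c\in C$ is $\{i\mid c_i=-1\}$, and the *weight* $\operatorname{wt}(c)$ is the size of the support. A code is *$\Delta$-divisible* if $\Delta$ divides all weights, and *even* if it is 2-divisible.

Thus $k(p,q)$ is the largest dimension of a $2^{\varphi(q)}$-divisible code of length $p$. Let $k_0(p,q)$ be the largest dimension of an even code of length $p$ whose nonzero weights exceed $q$. Every power of two up to $q$ is counted in $\varphi(q)$, so

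$$2^{\varphi(q)}>q.\tag{3}$$

**Lemma 3.2** *Let $1\le q\le p$, $a:=\varphi(q)$ and $t:=\lfloor q/2\rfloor$. Then*

$$(a+2)\Big\lfloor \frac p{2^{a+1}}\Big\rfloor\le k(p,q)\le(a+1)\Big\lfloor \frac p{2^a}\Big\rfloor,\qquad\quad \binom pt\le 2^{\,p-k_0(p,q)}\le 2^{\,1+t\lceil\log_2p\rceil}.$$

*Moreover, $k(p,1)=k_0(p,1)=p-1$, and $k(p,q)\le p/2$ for $q\ge2$.*

**Proof** The first inequality follows from direct sums of first-order Reed–Muller codes, which have length $2^{a+1}$, dimension $a+2$ and weights $0,2^a,2^{a+1}$. The second is Ward's bound [22]: a binary code with nonzero weights among $2^a,2\cdot2^a,\dots,w2^a$ has dimension at most $w(a+1)$. The third is the Hamming bound, and the fourth follows from shortened extended BCH codes [18]. Finally, the words of even weight form a code of dimension $p-1$, and 4-divisible codes are self-orthogonal [18]. □

If $C$ acts freely on a space $\widehat Y$, the character $c\mapsto c_i$ defines a real line bundle $L_i:=(\widehat Y\times\mathbb R)/C$ over $\widehat Y/C$. The next lemma will make our upper and lower bounds meet.

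**Lemma 3.3** *Let $C$ be $2^{\varphi(q)}$-divisible, and let $\widehat Y\to Y$ be a principal $C$-bundle over a connected finite CW complex of dimension at most $q$. Then $L_1\oplus\dots\oplus L_p$ is stably trivial.*

**Proof** Put $a:=\varphi(q)$. We first show that any product of $a+1$ elements of $\widetilde{KO}(Y)$ vanishes.

Let $F^j\subseteq KO(Y)$ consist of the classes that vanish on the $(j-1)$-skeleton. Then $F^1=\widetilde{KO}(Y)$, $F^{q+1}=0$ and $F^iF^j\subseteq F^{i+j}$, cf. [5]. For $j\equiv3,5,6,7 \bmod 8$ Bott periodicity gives $\widetilde{KO}(S^j)=0$, and hence $F^j=F^{j+1}$. Let $j_1<j_2<\dots$ be the remaining positive integers. Since $F^{j_t}F^1\subseteq F^{j_t+1}=F^{j_{t+1}}$, a product of $t$ elements of $F^1$ lies in $F^{j_t}$. The claim follows from $j_{a+1}>q$.

Now let $c^1,\dots,c^k$ be a basis of $C$, and let $\xi_1,\dots,\xi_k$ be the line bundles of the dual characters. The classes $\eta_j:=\xi_j-1$ satisfy $\eta_j^2=-2\eta_j$. For $\emptyset\ne S\subseteq\{1,\dots,k\}$ let $w_S$ be the size of the intersection of the supports of the $c^j$, $j\in S$. Since $L_i$ is the product of those $1+\eta_j$ for which $c^j_i=-1$, we obtain

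$$\sum_{i=1}^p(L_i-1)=\sum_{S\ne\emptyset}w_S\prod_{j\in S}\eta_j.\tag{4}$$

On the other hand, we have the polarization identity (cf. [21])

$$\operatorname{wt}\Big(\prod_{j\in T}c^j\Big)=\sum_{\emptyset\ne S\subseteq T}(-2)^{|S|-1}w_S .$$

Induction on $|T|$ shows that $2^a$ divides $2^{|T|-1}w_T$. Hence $2^{a+1-|S|}$ divides $w_S$ whenever $|S|\le a$. Using $2\eta_j=-\eta_j^2$, each term on the right of (4) is an integer multiple of a product of at least $a+1$ classes $\eta_j$. It therefore vanishes. □

## 4 The minimal number of copies

We first describe faithful equalizations locally in Sect. 4.1 and globally in Sect. 4.2. This yields lower bounds in Sect. 4.3, which we match by constructions in Sect. 4.4. The main theorems follow in Sects. 4.5 and 4.6.

### 4.1 The local structure of a faithful equalization

**Lemma 4.1** *Consider a faithful equalization, let $\bar z\in N$, and let $(u,v)$ be the coordinates from Sect. 2.1 at $\bar x=\pi(\bar z)$. Then there are smooth functions $y_i$, $i\in I_0(\bar x)$, near $\bar z$ such that $(y,v\circ\pi)$ is a chart of $N$ and $u_i\circ\pi=y_i^2$.*

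**Proof** Every nonempty open subset of $N$ contains a nonempty open set on which $D\pi$ has constant rank. Since the fibers are finite, the rank theorem shows that $D\pi$ is injective there. Hence $\dim N\le d$. As $\pi(N)=M$ has interior points in $\{h=0\}$, we have $\dim N=d$, and $D\pi$ is invertible on a dense set.

Let $I_0(\bar x)=\{1,\dots,l\}$. We write $u_i,v_j$ also for their compositions with $\pi$. Since $u_i\ge0$ on $N$, its zero set $S_i\subseteq N$ consists of critical points of $u_i$, and its Hessian $Q_i$ at $\bar z$ is positive semidefinite. In particular, no inequality is active where $D\pi$ is invertible.

*Step 1: If $Q_i=2\lambda_i^2$ with linear forms $\lambda_1,\dots,\lambda_l$, then these forms together with $\lambda_{l+j}:=Dv_j(\bar z)$, $j=1,\dots,d-l$, are linearly independent.*

Under (F1) consider $f=\sum_{i\le l}u_i+\|x-\bar x\|_2^2$, which has $\bar x$ as a nondegenerate globally minimal point. A vector in the common kernel of $\lambda_1,\dots,\lambda_d$ is annihilated by $D\pi(\bar z)$ and by all $Q_i$. The Hessian of $f\circ\pi$ vanishes on this vector, so the vector is zero.

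Under (F2) let $\phi_1,\dots,\phi_d$ be the functions $u_1,\dots,u_l,v_1^2,\dots,v_{d-l}^2$. On $N$, each $\phi_t$ has a critical point at $\bar z$ with Hessian $2\lambda_t^2$. Suppose that $\lambda_t$ is a combination of the other forms. For large $\Lambda$, the point $\bar z$ is then a second-order point of $-\phi_t+\Lambda\sum_{t'\ne t}\phi_{t'}$ on $N$. But $\bar x$ is not a second-order point of this function on $M$, which contradicts (F2).

For $l=0$, Step 1 proves the lemma. Thus $\pi$ is a local diffeomorphism wherever no inequality is active.

*Step 2: The image of every neighborhood of $\bar z$ is a neighborhood of $\bar x$ in $M$.*

Let $U$ be a small closed ball around $\bar z$ in $N$ that contains no other copy of $\bar x$. Choose a small neighborhood $V=\{0\le u_i<\varepsilon,\ |v_j|<\varepsilon\}$ of $\bar x$ that misses $\pi(\partial U)$, and put $V^\circ:=V\cap\{u>0\}$. The set $\pi(U)\cap V^\circ$ is closed in $V^\circ$ by compactness, and open by Step 1. It is nonempty because $D\pi$ is invertible on a dense set. As $V^\circ$ is connected and dense in $V$, we obtain $V\subseteq\pi(U)$.

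*Step 3: Each $Q_i$ has rank one.*

Suppose that $Q_i$ has rank at least two. Then two partial derivatives of $u_i$ have independent differentials at $\bar z$, so $S_i$ lies locally in a manifold of dimension $d-2$. By Step 2, the image of this part of $S_i$ contains a nonempty open subset of the $(d-1)$-dimensional manifold $\{h=0,\ u_i=0\}$. This is impossible for a smooth map. Hence all ranks are at most one, and Step 1 shows that they equal one.

The Morse lemma with parameters now gives

$$u_i=y_i^2+\rho_i,\qquad Dy_i(\bar z)=\lambda_i,\qquad i=1,\dots,l,$$

where $\rho_i$ is the composition of $u_i$ with a local retraction onto $\{y_i=0\}$. The function $\rho_i$ is nonnegative, and it vanishes at $\bar z$ together with its first and second derivatives. By Step 1, $(y,v)$ is a chart, whose domain we take to be a small cube. We have $S_i\subseteq\{y_i=0\}$ on this cube. It remains to prove the reverse inclusion near $\bar z$, since this gives $\rho_i=0$.

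*Step 4: The case $l=1$.*

By Step 2, for every small $v$ the point $(0,v)\in M$ has a copy in the chart. This copy lies in $S_1$, so its coordinates are $(0,v)$. Hence $S_1=\{y_1=0\}$ near $\bar z$.

*Step 5: The case $l\ge2$.*

Fix $i\le l$ and signs $\sigma_j$ for $j\le l$, $j\neq i$. Consider the convex set

$$\Omega:=\{(y,v)\mid y_i=0,\ \sigma_jy_j>0\text{ for }j\ne i\}$$

in the chart. Since $u_j\ge y_j^2$, only the $i$-th inequality can be active on $\Omega$. By Step 4, $S_i$ is a hypersurface near each point of $S_i\cap\Omega$. Therefore $S_i\cap\Omega$ is open and closed in $\Omega$.

To see that it is nonempty, consider the segment $v=0$, $y_j=\sigma_j\tau$ for $j\ne i$, $|y_i|\le\tau$. On it,

$$\det D\pi=2^ly_1\cdots y_l+O(\tau^{l+1}).$$

For small $\tau>0$ this determinant has opposite signs at the two endpoints, so it vanishes somewhere on the segment. By Step 1 some inequality is active at that point, and it can only be the $i$-th. The point thus lies in $S_i\cap\Omega$.

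It follows that $\Omega\subseteq S_i$. The union of the sets $\Omega$ over all signs is dense in $\{y_i=0\}$, which completes the proof. □

Together with (1), the lemma shows that each of (F1) and (F2) implies the other.

### 4.2 The global structure

The local slack variables from Lemma 4.1 need not fit together, because their signs may change along loops in $N$. The following lemma records these changes.

**Lemma 4.2** *Let $M$ be connected, and let $N_0$ be a component of the feasible set of a faithful equalization. Then there are a principal $G$-bundle $\widehat N\to N_0$ and a $G$-equivariant covering map $\Psi:\widehat N\to Z$ over $M$. If $\delta$ is the number of sheets of $\Psi$, then*

$$|\pi^{-1}(x)\cap N_0|=\delta\,2^{-|I_0(x)|}\qquad\text{for all }x\in M.\tag{5}$$

*Moreover, the associated line bundles satisfy*

$$TN_0\oplus\mathbb R^{m+p}\cong\mathbb R^n\oplus L_1\oplus\dots\oplus L_p.\tag{6}$$

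**Proof** The set $\pi(N_0)$ is closed, and it is open in $M$ by Lemma 4.1. Hence it equals $M$.

At each point of $N_0$ the function $-g_i\circ\pi$ has exactly two germs of smooth square roots. This is clear if $g_i$ is inactive. Otherwise it equals $y_i^2$ for a coordinate $y_i$. Any smooth root then has the form $\alpha y_i$ with smooth $\alpha$ and $\alpha^2=1$.

Let $\widehat N$ be the space of pairs consisting of a point $z\in N_0$ and a germ $y=(y_1,\dots,y_p)$ of such roots at $z$. This is a principal $G$-bundle over $N_0$. The map $\Psi(z,y):=(\pi(z),y(z))$ is equivariant and surjective, and it is a local diffeomorphism by Lemma 4.1. As $\widehat N$ is compact, $\Psi$ is a covering map. Its number of sheets is locally constant and $G$-invariant. It is therefore constant, since $Z/G=M$ is connected.

Counting the points of $\widehat N$ over $x$ in two ways gives $2^p|\pi^{-1}(x)\cap N_0|=\delta\,2^{p-|I_0(x)|}$, which is (5).

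Finally, $Z$ is defined by $m+p$ invariant equations satisfying LICQ. Hence $TZ\oplus\mathbb R^{m+p}\cong Z\times(\mathbb R^n\oplus\mathbb R^p)$ equivariantly, where $G$ acts on $\mathbb R^p$ by sign changes and trivially on $\mathbb R^{m+p}$ and $\mathbb R^n$. Pulling back by $\Psi$ and dividing by $G$ gives (6). □

### 4.3 Lower bounds

It is well known that LICQ at all points of $N$ trivializes the normal bundle $\nu$ of $N$ in $\mathbb R^{n+s}$. Verifiability at one point has a weaker consequence, which suffices for us.

**Lemma 4.3** *Let an equalization be degree-verifiable at $z$, and let $N_0$ be the component of $z$. Then $\nu$ has rank $r$, and some map $S(\nu|_{N_0})\to S^{r-1}$ has nonzero degree on each fiber. In particular, $\nu|_{N_0}$ is orientable. If the equalization is oddly verifiable at $z$, the degree is odd.*

**Proof** Let $b$ be the rank of $\nu$. For small $\varepsilon>0$ the map

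$$\sigma(z',e):=\frac{H(z'+\varepsilon e)}{\|H(z'+\varepsilon e)\|_2}$$

is defined on $S(\nu)$. Let $U$ be the part of a tubular neighborhood in $B'$ that lies over a disc around $z$. Then $U\setminus N$ is homotopy equivalent to the fiber $S^{b-1}$. For $A$ as in Definition 2.3, the degree of $H\circ A$ is given by the composition

$$\partial[-1,1]^r\to U\setminus N\to\mathbb R^r\setminus\{0\}$$

on reduced homology in dimension $r-1$. Since it is nonzero, we have $b=r$, and the degree of $\sigma$ on the fiber over $z$ divides it. The absolute value of the fiber degree is locally constant, hence constant on $N_0$. Requiring the degree to be positive orients the fibers. □

The difficult feasible sets are those in which any $q$ inequalities can be active together in a coherent way. To make this precise we use the $q$-skeleton of the cube,

$$K_{p,q}:=\{y\in[-1,1]^p\mid |y_i|<1\text{ for at most }q\text{ indices }i\}.$$

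It is $G$-invariant and $(q-1)$-connected.

**Definition 4.4** (*Neighborly Feasible Set*) The set $M$ is *$q$-neighborly* if it is connected and there is a continuous $G$-equivariant map $\theta:K_{p,q}\to Z$.

**Theorem 4.5** *Let $1\le q\le p$, and consider a faithful equalization of a $q$-neighborly set $M$.*

(a) *If it is oddly verifiable at some point, then every $x\in M$ has at least $2^{\,p-k(p,q)-|I_0(x)|}$ copies.*

(b) *If it is degree-verifiable at some point, then every $x\in M$ has at least $2^{\,p-k_0(p,q)-|I_0(x)|}$ copies.*

**Proof** Apply Lemma 4.2 to the component $N_0$ of the verifiable point. By (5) it suffices to show $\delta\ge2^{p-k(p,q)}$ in case (a) and $\delta\ge2^{p-k_0(p,q)}$ in case (b). Write $K:=K_{p,q}$.

First let $q=1$. The point $(0,1,\dots,1)\in K$ is fixed by the first sign change, and so is its image under $\theta$. Hence $g_1$ is active somewhere, and (5) gives $\delta\ge2$, as required.

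Now let $q\ge2$. Since $K$ is simply connected, $\theta$ has exactly $\delta$ lifts $\widehat\theta:K\to\widehat N$ through $\Psi$. The group $G$ permutes them by $(c\cdot\widehat\theta)(y):=c\,\widehat\theta(cy)$. Fix one lift $\widehat\theta$, and let $C$ be its stabilizer. Then $\widehat\theta$ is $C$-equivariant, and

$$\delta\ge 2^p/|C|.\tag{7}$$

Let $c\in C$ have weight $w>0$. If $w\le q$, then $c$ fixes the point of $K$ with entries $0$ on the support of $c$ and $1$ elsewhere. This is impossible, because $G$ acts freely on $\widehat N$. Hence $w>q$.

There is a continuous map $\kappa:S^q\to K$ with $\kappa(-e)=c\,\kappa(e)$. Indeed, such a map exists on $S^0$. For $j\le q$, a map on $S^{j-1}$ extends over the upper hemisphere of $S^j$ because $K$ is $(q-1)$-connected, and symmetry then defines it on the lower hemisphere.

The map $\widehat\theta\circ\kappa$ descends to a map $\mathbb{RP}^q\to N_0$. Under it, $L_i$ pulls back to $\gamma$ if $c_i=-1$, and to the trivial bundle otherwise. Since $TN_0\oplus\nu$ is trivial, (6) shows that the pullback of $\nu$ has reduced class $-w(\gamma-1)$.

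In case (a), Lemma 4.3 and Theorem 3.1 show that $2^{\varphi(q)}$ divides $w$. Hence $\dim C\le k(p,q)$. In case (b) the pullback is orientable, so $w$ is even. Hence $\dim C\le k_0(p,q)$. In both cases (7) gives the assertion. □

### 4.4 Construction of equalizations

The following lemma is a converse of Lemma 4.3. Its proof uses the Pontryagin–Thom construction.

**Lemma 4.6** *Let the code $C$ act freely on $Z$.*

(a) *If $Z/C$ is stably parallelizable, then $M$ has a faithful equalization of multiplicity $2^p/|C|$ that satisfies LICQ everywhere and uses $2d+2$ additional variables.*

(b) *If $C$ is even, then $Z/C$ is orientable, and $M$ has a faithful equalization of multiplicity $2^p/|C|$ that is degree-verifiable everywhere.*

**Proof** The quotient $Y:=Z/C$ is a closed $d$-manifold. Its projection to $M$ is locally that of $Z$ and thus has properties (F1) and (F2). Its largest fibers have $2^p/|C|$ points. Formula (6) holds for $Y$, by the same argument as in Lemma 4.2. If $C$ is even, then $L_1\otimes\dots\otimes L_p$ is trivial, so $Y$ is orientable.

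Embed $Y$ in $\mathbb R^n\times\mathbb R^{s_0}$ by its projection to $M$ and a Whitney embedding. In case (a) take $s_0=2d+1$. In case (b) choose $s_0\in\{2d+1,2d+2\}$ such that the rank $b$ of the normal bundle $\nu$ is even. In both cases $b>d$.

We next choose a smooth map $\sigma:S(\nu)\to S^{b-1}$.

- In case (a), $\nu$ is stably trivial of rank greater than $d$, hence trivial. Let $\sigma$ come from an orthogonal trivialization.
- In case (b), $\nu$ is orientable and its Euler class lies in $H^b(Y;\mathbb Z)=0$. By the Gysin sequence, some class in $H^{b-1}(S(\nu);\mathbb Z)$ restricts to a generator on each fiber. By Serre's theorem [20, Chap. V], every integral cohomology class of odd degree on a finite complex has a nonzero multiple that is induced by a map to the sphere of that dimension. After smoothing, we obtain a map $\sigma$ with nonzero degree on each fiber.

Let $2\varepsilon$ be the radius of a tubular neighborhood of $Y$. Choose a smooth nondecreasing angle function $\beta$ on $[0,\infty)$ that vanishes only at $0$ and equals $\arccos(-1)$ on $[\varepsilon,\infty)$. In case (a) let $\beta(\tau)=\tau$ near $0$. In case (b) let all derivatives of $\beta$ vanish at $0$. For $(z,e)\in S(\nu)$ and $0\le\tau<2\varepsilon$ define

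$$\psi(z+\tau e):=\big(\sin\beta(\tau)\,\sigma(z,e),\ -\cos\beta(\tau)\big)\in S^b,$$

and put $\psi:=(0,1)$ outside the tube. The map $\psi$ is smooth along $Y$, by fiberwise linearity of $\sigma$ in case (a) and by flatness of $\beta$ in case (b).

With one more variable $t$, set

$$H(\zeta,t):=\psi(\zeta)+(0,\exp t)\in\mathbb R^{b+1}.$$

The zero set of $H$ is exactly $Y\times\{0\}$. Let $B'$ be any box containing this set in its interior.

In case (a) the derivative of $H$ in the normal directions is invertible, so LICQ holds. In case (b) restrict $H$ to a small normal slice at $(z,0)$. The linear homotopy to the map $(\tau e,t)\mapsto(\tau\sigma(z,e),t)$ has no zero outside the origin. The degree of $H$ on small cubes centered in this slice therefore equals the fiber degree of $\sigma$ up to sign, and is nonzero. □

**Lemma 4.7** *Let $I_1,\dots,I_t\subseteq I$ be disjoint sets with $|I_\tau|>q$ and $|I_\tau\cap I_0(x)|\le q$ for all $x\in M$ and all $\tau$. Let $C_\tau$ be a $2^{\varphi(q)}$-divisible code supported in $I_\tau$. Then $C:=C_1\times\dots\times C_t$ acts freely on $Z$, and $Z/C$ is stably parallelizable.*

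**Proof** For $(x,y)\in Z$ let $\omega_\tau(y)$ be the $(q+1)$-th smallest of the numbers $|y_i|$, $i\in I_\tau$. It is positive and depends continuously on $y$. The map

$$(x,y)\mapsto\Big(\max\big\{-1,\min\{1,\ y_i/\omega_\tau(y)\}\big\}\Big)_{i\in I_\tau}$$

sends $Z$ to $K_\tau:=K_{|I_\tau|,q}$. It is equivariant with respect to the projection $C\to C_\tau$.

By (3), $C_\tau$ acts freely on $K_\tau$. Hence $C$ acts freely on $Z$, and $K_\tau/C_\tau$ is a connected finite CW complex of dimension $q$. The bundles $L_i$, $i\in I_\tau$, over $Z/C$ are pulled back from this complex. Their sum is stably trivial by Lemma 3.3. The bundles $L_i$ with $i$ in none of the sets $I_\tau$ are trivial. Formula (6) for $Z/C$ gives the assertion. □

### 4.5 The general case

It remains to provide neighborly feasible sets.

**Lemma 4.8** *Let $1\le q\le p$.*

(a) *The set*
$$M_{p,q}:=\Big\{(x_0,\dots,x_p)\in\mathbb R^{p+1}\ \Big|\ x_0^2+\sum_{i=1}^p(x_i-1)^2=q+\tfrac12,\ \ x_1,\dots,x_p\ge0\Big\}$$
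*satisfies Assumption 1.1 for a large box, has at most $q$ active inequalities at each point, and is $q$-neighborly.*

(b) *A simple polytope, described by its $p$ facet inequalities, is $q$-neighborly if any $q$ of its facets meet.*

**Proof** (a) Each active inequality contributes $1$ to the sum, so at most $q$ are active. LICQ can only fail if $x_0=0$ and $x_i=1$ for all inactive $i$. The left-hand side would then be an integer, which is impossible.

The set consists of two graphs over a convex set. They meet where $x_0=0$, so the set is connected. An equivariant map $\theta(y)=(x,y)$ is given by $x_i=y_i^2$ and $x_0=\big(q+\frac12-\sum_i(y_i^2-1)^2\big)^{1/2}$.

(b) For each $S\subseteq I$ with $|S|\le q$ choose $x^S\in M$ with $S\subseteq I_0(x^S)$. For $y\in K_{p,q}$ put

$$x(y):=\sum_{|S|\le q}\ \prod_{i\in S}(1-y_i^2)\prod_{i\notin S}y_i^2\ \ x^S .$$

The corresponding coefficients with $|S|>q$ vanish on $K_{p,q}$, so this is a convex combination. If $y_i=0$, only sets containing $i$ contribute, and then $g_i(x(y))=0$. Therefore

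$$\theta(y):=\Big(x(y),\ \big(\operatorname{sign}(y_i)\sqrt{-g_i(x(y))}\,\big)_{i\in I}\Big)$$

is continuous and equivariant. □

**Theorem 4.9** *Let $1\le q\le p$. Consider all feasible sets $M$, with arbitrary $n$ and $m$, that satisfy Assumption 1.1 and have $p$ inequalities, at most $q$ of which are active at any point.*

(a) *Every such $M$ has a faithful equalization of multiplicity $2^{\,p-k(p,q)}$ that satisfies LICQ everywhere. No faithful equalization of $M_{p,q}$ with smaller multiplicity satisfies LICQ, is Miranda-verifiable, or is oddly verifiable at any point.*

(b) *Every such $M$ has a faithful equalization of multiplicity $2^{\,p-k_0(p,q)}$ that is degree-verifiable everywhere. No faithful equalization of $M_{p,q}$ with smaller multiplicity is degree-verifiable at any point.*

*For $q\ge2$ the number in (a) is at least $2^{p/2}$. For fixed $q$ the number in (b) is $\Theta(p^{\lfloor q/2\rfloor})$.*

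**Proof** If $p=q$, then $k(p,q)=k_0(p,q)=0$, and squared slack variables give the upper bounds. Let $p>q$. For (a), apply Lemma 4.7 with $I_1=I$ and a code of dimension $k(p,q)$, and then Lemma 4.6(a). For (b), note that a code whose nonzero weights exceed $q$ acts freely on $Z$, and apply Lemma 4.6(b).

The lower bounds follow from Lemma 4.8(a) and Theorem 4.5, applied at a point without active inequalities. The last two assertions follow from Lemma 3.2. □

The lower bound does not rely on a special objective function. In case (a), Theorem 4.5 gives every point of $M_{p,q}$ at least $2^{\,p-k(p,q)-q}$ copies.

### 4.6 Linear constraints in fixed dimension

The dimension of $M_{p,q}$ grows with $p$. We now show that exponential growth already occurs for linear constraints in four variables.

Let $\mu(M)$ be the least multiplicity of a faithful equalization of $M$ that satisfies LICQ everywhere. For $p>n$ let $\mu_{\rm lin}(n,p)$ be the maximum of $\mu(M)$ over all polytopes in $\mathbb R^n$ that are described by $p$ linear inequalities and satisfy Assumption 1.1. Put

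$$R(q):=\sup_{\ell>q}\frac{k(\ell,q)}{\ell}.$$

For $q\ge2$ and $a=\varphi(q)$, Lemma 3.2 gives

$$\frac{a+2}{2^{a+1}}\le R(q)\le\min\Big\{\frac12,\ \frac{a+1}{2^a}\Big\}.\tag{8}$$

**Theorem 4.10**

(a) *For $n\le3$ we have $\mu_{\rm lin}(n,p)\le8$.*

(b) *For $n\ge4$ we have*
$$\lim_{p\to\infty}\frac{\log_2\mu_{\rm lin}(n,p)}p=1-R(\lfloor n/2\rfloor).$$

(c) *For $4\le n\le7$ we have $2^{p/2}\le\mu_{\rm lin}(n,p)=O(2^{p/2})$.*

*The same statements hold if LICQ everywhere is replaced by Miranda-verifiability at some point.*

**Proof** (a) We use the coloring argument of [8, 19]. Join two indices if the corresponding inequalities can be active together. This graph is planar. By the four color theorem [4] it has a proper coloring $i\mapsto\chi_i$ with the colors $e_1,e_2,e_3,e_1+e_2+e_3\in\mathbb F_2^3$.

Let $C$ be the kernel of the homomorphism $c\mapsto\sum_{i:\,c_i=-1}\chi_i$. It has index at most $8$. It acts freely on $Z$, since any three colors are linearly independent. It is even, since each color has odd coordinate sum. Thus $Z/C$ is an orientable closed manifold of dimension at most three, and hence stably parallelizable. Lemma 4.6(a) applies.

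(b) Let $q:=\lfloor n/2\rfloor$. The polar of a cyclic $n$-polytope with $p$ vertices is simple, and any $q$ of its facets meet [23]. Lemma 4.8(b) and Theorem 4.5 yield

$$\log_2\mu_{\rm lin}(n,p)\ge p-k(p,q)\ge(1-R(q))\,p.\tag{9}$$

For the upper bound let $M$ be any admissible polytope, and fix $\ell>q$. By the Upper Bound Theorem [23], $M$ has $O(p^q)$ vertices. Every active index set is contained in that of a vertex, which has $n$ elements. Hence only $O(p^q)$ sets of $q+1$ inequalities can be active together.

Choose $\lfloor p/\ell\rfloor$ disjoint blocks of size $\ell$ in $I$ uniformly at random. Call a block bad if it contains one of these sets. A given block contains a given $(q+1)$-set with probability $\binom{\ell}{q+1}/\binom p{q+1}$. The expected number of bad blocks is thus at most

$$\frac p\ell\cdot O(p^q)\cdot\binom{\ell}{q+1}\Big/\binom p{q+1}=O(1),$$

with a constant that depends only on $n$ and $\ell$.

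Fix a choice with $O(1)$ bad blocks. On each remaining block place a $2^{\varphi(q)}$-divisible code of dimension $k(\ell,q)$. Lemmas 4.7 and 4.6(a) give

$$\log_2\mu_{\rm lin}(n,p)\le\Big(1-\frac{k(\ell,q)}\ell\Big)p+O(1).\tag{10}$$

As $\ell>q$ is arbitrary, (9) and (10) prove (b).

(c) Here $\varphi(q)=2$, so $R(q)=1/2$ and $k(8,q)=4$. Use (9), and (10) with $\ell=8$.

The final assertion holds because (9) only uses odd verifiability at one point. □

Since $\varphi(q)=q/2+O(1)$, it follows from (8) that the limit in (b) is $1-2^{-n/4+O(\log n)}$. So the exponent $1$ of squared slack variables can be improved in every fixed dimension, but only by an amount that is exponentially small in the dimension.

## 5 Illustrative examples

Table 1 evaluates Theorem 4.9 by means of Lemma 3.2.

**Table 1** Worst-case optimal multiplicity of faithful equalizations for $p=64$

| $q$ | LICQ or Miranda's conditions | Nonzero degree |
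|---|---|---|
| 1 | $2$ | $2$ |
| 2, 3 | $2^{32}$ | at most $2^{7}$ |
| 4 | between $2^{32}$ and $2^{44}$ | at most $2^{13}$ |
| 8 | between $2^{44}$ and $2^{52}$ | at most $2^{25}$ |
| 12 | $2^{64}$ | at most $2^{37}$ |

**Example 5.1** For the $n$-simplex we have $p=n+1$, at most $n$ inequalities are active, and any $n$ facets meet. Theorems 4.5 and 4.9 therefore give $\mu(M)=2^{\,n+1-k(n+1,n)}$. By (3), $k(n+1,n)$ equals one if $2^{\varphi(n)}=n+1$, and zero otherwise. Hence squared slack variables are optimal among faithful Miranda-verifiable equalizations of the simplex unless $n\in\{1,3,7\}$.

The exceptions are the dimensions in which $\mathbb{RP}^n=Z/\{\pm1\}$ is parallelizable. With a general degree certificate, the number of copies can be halved for every odd $n$.

**Example 5.2** For $n=3$ the improvement can be written down explicitly. Consider the tetrahedron

$$1+x_1+x_2+x_3\ge0,\quad 1+x_1-x_2-x_3\ge0,\quad 1-x_1+x_2-x_3\ge0,\quad 1-x_1-x_2+x_3\ge0,$$

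and the equations

$$x_1^2+w_1^2+w_2^2=1,\qquad w_3^2+x_2^2+w_4^2=1,$$
$$x_1w_3+w_1x_2+w_2w_4=0,\qquad x_3=x_1x_2-w_1w_3 .$$

They state that $(x_1,w_1,w_2)$ and $(w_3,x_2,w_4)$ are the first two rows of a rotation matrix with diagonal $x$. They satisfy LICQ. That these diagonals fill the tetrahedron is due to Horn [14].

If the rotation is represented by a unit quaternion $\pm y$, the left-hand sides of the four inequalities equal $4y_1^2,\dots,4y_4^2$. The system thus describes $Z/\{\pm1\}$. Like the slack reformulation, it uses four additional variables and four quadratic equations, but it creates 8 copies instead of 16.

## 6 Final remarks

For faithful equalizations, we have determined the worst-case number of copies of a minimal point. If $q\ge2$ is fixed, it is exponential in $p$ for certificates of odd degree and polynomial if even degrees are admitted. Some limitations should be kept in mind.

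First, the lower bounds use all requirements of Definitions 2.1 and 2.2. We make no claim about reformulations that have a nonsmooth feasible set, destroy nondegeneracy, or depend on $f$. The bounds also do not apply to the approximate reformulation in [15] or to methods that keep the inequalities, such as [12]. In [13, Sect. 6] it is suggested to bound the slack variables from below by a small negative number. Such a bound can become active, in which case the resulting problem lies outside our class.

Second, the equations in Lemma 4.6 are smooth but not explicit, and those in part (b) are highly degenerate along the feasible set. Our results count minimal points and do not assert a gain in running time. It would be useful to find polynomial equations of moderate degree, as in Example 5.2, for other codes.

Finally, consider nonlinear constraints with a fixed dimension $d\ge4$. Since at most $d$ inequalities are active, Theorems 4.9 and 4.10 place the worst-case exponent between $1-R(\lfloor d/2\rfloor)$ and $1-R(d)$. We have not determined its value.
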